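# Privacy Against All Coalitions Characterizes Multiply Sectioned Bayesian Networks with Positive Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**—Several agents each hold part of a finite Bayesian network and some evidence, and each wants the posterior on its own subdomain. Xiang and Lesser showed that agents who exchange only beliefs on shared variables, and who prefer the simplest organization, must form a multiply sectioned Bayesian network (MSBN). Is an MSBN still needed if any messages may be sent? We replace both assumptions by privacy: no coalition may learn more than its own inputs and posteriors imply. We assume that agents follow the protocol, that probability tables and likelihoods are positive and private, and that a likelihood may involve a whole subdomain. We prove that exact, unconditionally private inference is then possible if and only if the subdomains form a hypertree with d-sepset interfaces. Necessity holds with unlimited communication and survives constant errors in accuracy and privacy. If all variables have at least four values, exact inference in any other system leaks a number of bits proportional to the bit length of the table entries. (Keywords: multiagent system, Bayesian network, hypertree, d-sepset, privacy, secure computation)

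## I. Introduction

Suppose that the components of a piece of equipment come from different vendors, and that each vendor supplies an agent to monitor its component. A sound diagnosis needs the knowledge and observations of all the agents. Yet a vendor may want its agent to reveal no more than the diagnosis requires.

MSBNs [18] support such cooperation. They require the agents to be organized in a hypertree whose interfaces are d-sepsets. Xiang and Lesser [17, Theorem 22] derived the framework from five basic commitments (BCs). Three concern representation: probabilistic beliefs (BC 1), directed acyclic graphs (BC 4), and a joint distribution assembled from the agents' knowledge (BC 5). The other two restrict the algorithm: messages are beliefs on shared variables (BC 2), and the simplest organization is preferred (BC 3).

Are the hypertree and the d-sepsets just consequences of choosing that kind of algorithm? Could randomized or encoded messages, or approximate answers, make them unnecessary? Some requirement must remain, since otherwise the agents could pool all their data. Xiang and Lesser point to partial disclosure as the essential feature of their messages. We make privacy the requirement and allow every algorithm.

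Throughout, variables are finite and the structure of the system is public. Tables and likelihoods are positive and private, and a likelihood may involve an agent's whole subdomain. Agents follow the protocol but may pool what they see. Under these assumptions we make three contributions.

First, privacy against all coalitions forces a hypertree with d-sepset interfaces, without BC 2 or BC 3. This holds even if answers may be off by any fixed distance below 1/4 in total variation, provided that the failure probability and the privacy error sum to less than 1/2.

Second, the converse holds. Every MSBN has an exact protocol that is perfectly private against all coalitions. When each agent's tables lie within its subdomain, we also determine exactly which communication links are needed.

Third, we measure how badly privacy fails in all other systems. If every variable has at least $q\ge4$ values and entries have denominators up to a large $M$, exact inference leaks $\Omega(q^2\log M)$ bits. Computational privacy against all coalitions is possible exactly when oblivious transfer is. If each agent's tables lie within its subdomain, perfect privacy is possible only up to coalition size $\lceil n/2\rceil-1$, where $n$ is the number of agents.

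Sections II and III give the model. Sections IV and V prove the negative results, and Sections VI and VII treat the protocol and its links. Section VIII combines them.

## II. Overview of MSBNs

**Definition 1:** A *system* consists of:

1. a connected directed acyclic graph (DAG) $G$ on a finite set $V$ of variables, each with finitely many and at least two values, one of which is labeled 0;
2. nonempty *subdomains* $V_1,\dots,V_n$, one for each of $n\ge2$ agents, which cover $V$ and are such that each arc has both ends in some subdomain;
3. for each variable $x$ with parents $\pi(x)$, one agent who *holds* the table $P(x\mid\pi(x))$.

The *family* of $x$ is $\{x\}\cup\pi(x)$. A *face* is a set of variables contained in some subdomain. The tables are *local* if each family lies in the subdomain of its holder. We assume this only where stated.

Definition 1 builds in the representation that BC 1, BC 4 and BC 5 provide in [17]. It does not assume the following two constraints.

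**Definition 2:** A *hypertree* is a tree on the agents in which the agents containing any given variable form a subtree. The *interface* of a link $ij$ is $V_i\cap V_j$. It is a *d-sepset* if $\pi(x)$ is a face for each of its variables $x$. A system *is an MSBN* if it has a hypertree whose interfaces are all d-sepsets.

The interfaces of a hypertree are nonempty because $G$ is connected. The usual definition of an MSBN also places each table in a subdomain containing its family. Lemma 4 shows that this can be done.

Call two variables *neighbors* if they lie in a common subdomain. We use a theorem of Beeri, Fagin, Maier and Yannakakis.

**Theorem 3 ([3]):** A hypertree exists if and only if every set of pairwise neighbors is a face and the neighbor graph has no chordless cycle of length at least four.

**Lemma 4:** A system is an MSBN if and only if it has a hypertree and every family is a face.

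*Proof:* The condition is clearly sufficient. Conversely, consider a variable $x$ of an MSBN. If $x$ lies in only one subdomain, that subdomain contains every arc into $x$. Otherwise $x$ lies in an interface, so $\pi(x)$ is a face. Each parent is also a neighbor of $x$, so the family is a face by Theorem 3. □

## III. On Private Communication

The *input* of agent $i$ consists of the tables it holds and a likelihood $\lambda_i$ on the configurations of $V_i$. One may view $\lambda_i$ as the probability of the agent's private sensor readings given $V_i$. Allowing every such likelihood follows [17], where necessity is likewise asserted for unrestricted local structures and observations.

Inputs have *precision* $M$ if all entries are fractions in $(0,1]$ with denominators at most $M$. They define the distribution

$$Q\ \propto\ \prod_{x\in V}P(x\mid\pi(x))\prod_{i=1}^n\lambda_i .$$

The *posterior* of agent $i$ is the marginal $Q(V_i)$.

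A *protocol* is designed for a given system and precision. It runs for finitely many rounds, in which agents send arbitrary finite strings over private pairwise channels. Agents have independent private randomness and unlimited computing power. The *view* of a coalition $S$ of agents consists of its members' inputs, randomness and messages. Distances between distributions are in total variation, and logarithms are to base 2.

**Definition 5:** A protocol is *$(\varepsilon,\beta)$-accurate* if, on every input, each agent's output is within distance $\varepsilon$ of its posterior with probability at least $1-\beta$. It is *exact* if $\varepsilon=\beta=0$.

It is *$\delta$-private against $S$* if, whenever two joint inputs give the members of $S$ the same inputs and the same posteriors, the two distributions of the view of $S$ are within distance $\delta$. It is *perfectly private* if $\delta=0$.

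This is the standard notion of privacy against passive coalitions [4], [7]. As in [8], an approximate protocol may reveal anything that the exact answer would. Our replacement for BC 2 and BC 3 is the following commitment.

**BC P:** The protocol is private against every coalition.

We need the standard product property of protocols (see [7], [12]).

**Lemma 6:** Divide the agents into groups, and let $\Pi$ record all messages between different groups. Then $\Pr[\Pi=\omega]$ is a product of nonnegative factors, one per group, each depending only on $\omega$ and that group's inputs. Given $\Pi=\omega$, the distribution of a group's view depends only on $\omega$ and that group's inputs.

*Proof:* The record is $\omega$ exactly when every group, on being fed its incoming messages in $\omega$, produces its outgoing messages in $\omega$. For each group this is a condition on its own inputs and randomness. The randomness of different groups is independent. □

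## IV. On Hypertree Organization and Interfaces

### A. A system of three agents

Let $a,b,c$ take values $\pm1$ under a uniform prior, and let the subdomains be $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$. The first two agents have private bits $\alpha$ and $\gamma$, and likelihoods $(1+0.8\alpha ab)/2$ and $(1+0.8\gamma bc)/2$. The third has no evidence. Then

$$Q(a=b)=0.5+0.4\alpha,\qquad Q(b=c)=0.5+0.4\gamma,\qquad Q(a=c)=0.5+0.32\alpha\gamma .$$

The first agent may learn nothing about $\gamma$. The other two must learn $\alpha$ when $\gamma=1$, and may learn nothing about it when $\gamma=0$. This asks two sides to compute a logical AND privately, which is impossible [7], [12]. We show that every system other than an MSBN contains this task.

### B. Classification of obstructions

**Lemma 7:** If a system is not an MSBN, one of the following holds.

1. Some set $Z$ with $|Z|\ge3$ is not a face, but all its proper subsets are.
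2. Some set $Z=\{z_1,\dots,z_r\}$ with $r\ge4$ is a chordless cycle of the neighbor graph.
3. A hypertree exists, and some variable $x$ has parents $v,y$ that are not neighbors.

*Proof:* Suppose there is no hypertree. Theorem 3 gives either case 2 or a set of pairwise neighbors that is not a face. A minimal such set gives case 1.

If there is a hypertree, some family is not a face by Lemma 4. By Theorem 3, two of its members are not neighbors. Both are parents, since every arc lies in a subdomain. □

In cases 1 and 2, call the maximal faces inside $Z$ its *facets*. There are $|Z|$ of them, and no subdomain contains two. Hence *at most one facet lies in more than $n/2$ subdomains*.

Let $d$ be the largest number of subdomains containing any one arc. For a system that is not an MSBN, put

$$t^*=\begin{cases}\lceil n/2\rceil&\text{if there is no hypertree,}\\ \max\{\lceil n/2\rceil,d\}&\text{otherwise.}\end{cases}$$

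### C. Posteriors that multiply matrices

Fix $\ell\ge1$ such that every variable has at least $2^\ell$ values. For each $x$, choose a map $\sigma_x$ from its values onto $\mathbb F_2^\ell$, and a positive rational distribution $\nu_x$ under which $\sigma_x$ is uniform. Put $\nu=\prod_x\nu_x$. We describe distributions by their densities with respect to $\nu$, so marginalizing means averaging.

For $j\in\mathbb F_2^\ell$ and $B\subseteq V$, let

$$\chi_j(B)=\prod_{x\in B}(-1)^{j\cdot\sigma_x}.$$

Then $\chi_j(B)\chi_k(B)=\chi_{j+k}(B)$. For $j\ne0$, the average of $\chi_j(B)$ over any one variable of $B$ is zero.

Let $J=\mathbb F_2^\ell\setminus\{0\}$. For a $J\times J$ matrix $A$ and disjoint nonempty sets $B,B'$, define

$$F_A(B,B')=1+\sum_{j,k\in J}A_{jk}\,\chi_j(B)\chi_k(B').$$

We omit braces around single variables. Expanding gives two rules, for disjoint nonempty $B,B',B''$.

- **(R1)** The average of $F_A(B,B')$ over any one of its variables is 1.
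- **(R2)** The average of $F_A(B,B')F_C(B',B'')$ over any one variable of $B'$ is $F_{AC}(B,B'')$.

Call a rational matrix *small* if the absolute values of its entries sum to less than 1. If $A$ is small, then $0<F_A<2$.

**Lemma 8:** Suppose the system is not an MSBN, and fix a rational $\theta\in(0,1)$. There are disjoint sets $N_1,N_2$ of at most $t^*$ agents each, and a family of joint inputs indexed by pairs $(A,C)$ of small matrices, as follows. The input of one agent in $N_1$ encodes $A$, the input of one agent in $N_2$ encodes $C$, and all other inputs are fixed. Moreover:

- **(a)** Posteriors in $N_1$ depend only on $A$.
- **(b)** Posteriors in $N_2$ depend only on $C$ and $AC$. Those outside $N_1\cup N_2$ depend only on $AC$.
- **(c)** Some agent $w\notin N_1$ has posterior density $1+\tau\sum_{j,k}(AC)_{jk}\psi_{jk}$. Here $\tau\ge\theta^{|V|}$ is a constant, and the $\psi_{jk}$ are fixed $\pm1$-valued functions that have mean zero and are orthogonal under $\nu$.
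- **(d)** If all entries of $A$ and $C$ are multiples of $1/L$ for an integer $L\geq1$, the inputs have precision $M_0L$. The constant $M_0$ does not depend on $A$, $C$ or $L$.

*Proof:* Unless stated otherwise, the table of each variable $x$ is $\nu_x$, whatever its parents' values, and each likelihood is 1. We follow the cases of Lemma 7.

*Case 1.* Choose two facets $Z\setminus\{c\}$ and $Z\setminus\{a\}$ that each lie in at most $n/2$ subdomains. Let $N_1$ and $N_2$ be the respective sets of agents containing them, and put $B=Z\setminus\{a,c\}$. Give one agent of $N_1$ the likelihood $F_A(a,B)/2$, and one agent of $N_2$ the likelihood $F_C(B,c)/2$.

By (R1), the density of $Q$ is $F_A(a,B)F_C(B,c)$. An agent whose subdomain omits $c$ has posterior density $F_A(a,B)$ if it is in $N_1$, and 1 otherwise. The symmetric statement holds for an agent omitting $a$. An agent containing both $a$ and $c$ omits a variable of $B$, so its density is $F_{AC}(a,c)$ by (R2). Such an agent exists because $\{a,c\}$ is a face. Take it as $w$.

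*Case 2.* Number the cycle so that $\{z_1,z_2\}$ and $\{z_2,z_3\}$ each lie in at most $n/2$ subdomains. Let $N_1$ and $N_2$ be the respective sets of agents containing them. Give one agent of $N_1$ the likelihood $F_A(z_1,z_2)/2$, and one agent of $N_2$ the likelihood $F_C(z_2,z_3)/2$.

For $3\le i<r$, give one agent containing $\{z_i,z_{i+1}\}$ the likelihood $2^{-\ell}F_{\theta I}(z_i,z_{i+1})$, where $I$ is the identity matrix. This is admissible, since $F_{\theta I}$ takes only the values $1-\theta$ and $1-\theta+2^\ell\theta$. The chosen agents are distinct, because no subdomain contains two facets.

The density of $Q$ is the product of these functions $F$ along the path $z_1,\dots,z_r$. By (R1), its marginal on an edge of the path is that edge's function, and its marginal on a single variable is 1. By (R2), its marginal on the remaining facet is $F_{\theta^{r-3}AC}(z_1,z_r)$. Take $w$ to be an agent containing that facet.

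*Case 3.* The subdomain of the holder $h$ of the table of $x$ omits $v$ or $y$, say $v$. Let $N_1$ be the set of agents containing $\{x,v\}$, and let $N_2=\{h\}$. These sets are disjoint, and $1\le|N_1|\le d$. Give one agent of $N_1$ the likelihood $F_A(x,v)/2$. Fix $e\in J$ and give $h$ the table

$$P(x\mid\pi(x))=\nu_x\,g,\qquad g=1+\chi_e(x)\bigl(F_C(v,y)-1\bigr).$$

This is a positive conditional distribution, since $g>0$ and $g$ averages to 1 over $x$.

The density of $Q$ is $F_A(x,v)\,g$. Averaging over $y$ gives $F_A(x,v)$. So an agent omitting $y$ has this density if it is in $N_1$, and density 1 otherwise. All agents of $N_1$ omit $y$. An agent containing $y$ omits $v$, and averaging over $v$ gives

$$1+\chi_e(x)\bigl(F_{AC}(x,y)-1\bigr),$$

which depends only on $AC$. Take $w$ to be an agent containing $\{x,y\}$, with $\psi_{jk}=\chi_{j+e}(x)\chi_k(y)$.

In all three cases, (d) follows from the formulas for the inputs. □

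### D. Necessity

The next proof is a quantitative form of the partition argument of Chor and Kushilevitz [7].

**Theorem 9:** Suppose the system is not an MSBN, and let $\varepsilon<1/4$. There are four joint inputs with the following property. If a protocol is $(\varepsilon,\beta)$-accurate on them, and $\delta$-private on them against all coalitions of at most $t^*$ agents, then

$$\beta+\delta\ge1/2.$$

*Proof:* Apply Lemma 8 with $\ell=1$ and with $\theta$ so close to 1 that $\theta^{|V|+2}>4\varepsilon$. The matrices are then scalars. Use $A=\theta\alpha$ and $C=\theta\gamma$ for $\alpha,\gamma\in\{0,1\}$.

Since $2t^*\ge n$, the agents can be partitioned into $S\supseteq N_1$ and $S'\supseteq N_2$, each of size at most $t^*$. By Lemma 6, the record of messages between them has distribution

$$p_{\alpha\gamma}(\omega)=f_\alpha(\omega)g_\gamma(\omega).$$

Put $f=\min(f_0,f_1)$ and $g=\min(g_0,g_1)$.

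When $\alpha=0$, the posteriors in $S$ do not depend on $\gamma$, by (a) and (b). Privacy against $S$ therefore puts $p_{00}$ and $p_{01}$ within distance $\delta$, which means $\sum_\omega f_0g\ge1-\delta$. When $\gamma=0$, the posteriors in $S'$ do not depend on $\alpha$. In the same way, $\sum_\omega fg_0\ge1-\delta$. From $(f_0-f)(g_0-g)\ge0$ we obtain

$$\sum_\omega fg\ \ge\ \sum_\omega\,(f_0g+fg_0-f_0g_0)\ \ge\ 1-2\delta .$$

All four distributions $p_{\alpha\gamma}$ dominate $fg$, so any two are within distance $2\delta$.

Now compare the input $\alpha=\gamma=1$ with the input in which the bit of the side not containing $w$ is changed to 0. By Lemma 6, the two distributions of the output of $w$ are within distance $2\delta$. By (c), its two posteriors are at distance $\tau\theta^2/2>2\varepsilon$, so no output is acceptable for both. Accuracy then forces the output distributions to be at distance at least $1-2\beta$. Hence $1-2\beta\le2\delta$. □

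Theorem 9 needs privacy on only four inputs, and so it also covers ordinary belief passing. By *belief passing* we mean a protocol with any fixed schedule, on any graph, of the following kind. Agents form tables from their own and received tables by products, quotients, marginalization and normalization. Each message is a normalized table on variables shared by its sender and recipient.

**Proposition 10:** Suppose the variables are binary, the tables are local, and there is no hypertree. Then belief passing is perfectly private on the four inputs of Theorem 9. It therefore cannot be $(\varepsilon,0)$-accurate on all inputs for any $\varepsilon<1/4$.

*Proof:* Cases 1 and 2 of Lemma 8 apply, and all conditional tables are constant. Call a facet *loaded* if the construction places a likelihood on it.

We use induction on the operations performed. An agent containing a loaded facet $U$ forms only functions of the parity $\chi_1(U)$, and other agents form only constants. Indeed, the operations preserve such functions, and summing out a variable of $U$ leaves a constant. A message is thus uniform unless its sender and recipient contain the same loaded facet.

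Each agent's view is consequently determined by the likelihood on its own loaded facet, if it has one. That likelihood is determined by the agent's posterior. □

## V. On the Amount of Disclosure

Could a system that is not an MSBN manage with a leak of a few bits? Following the idea of additional information in [2], draw the agents' inputs independently at random. Define the leakage to $S$ as the conditional mutual information

$$I(\text{inputs outside }S\,;\ \text{view of }S\mid\text{inputs and posteriors of }S).$$

The *leakage* of a protocol is the supremum over coalitions and such input distributions. It is zero for a protocol that is perfectly private against all coalitions.

**Theorem 11:** Suppose the system is not an MSBN and every variable has at least $q\ge4$ values. For all sufficiently large $M$, every exact protocol for precision $M$ has leakage at least $(q^2\log M)/256$.

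This is a constant fraction of the description length of a full $q\times q$ table.

*Proof:* Apply Lemma 8 with $\ell=\lfloor\log q\rfloor$ and $\theta=1/2$. Put $m=2^{\ell-1}-1$, so that $2m\le|J|$ and $m>q/8$.

For an integer $K\ge2$, let $X_0,X_1,Y$ be independent uniform $m\times m$ integer matrices. The entries of $X_1$ and $Y$ lie in $[0,K)$, and those of $X_0$ lie in $[0,mK^2)$. Write $X=(X_0,X_1)$. With $\eta=1/(4m^3K^2)$, take

$$A=\eta\begin{pmatrix}X_0&X_1\end{pmatrix},\qquad C=\eta\begin{pmatrix}I\\Y\end{pmatrix},$$

padded with zeros to size $J\times J$. Both matrices are small, and $AC$ encodes $T=X_0+X_1Y$.

Let $S=N_1$, let $S'$ be its complement, and let $\Pi$ record the messages between them. By (a)–(c), the inputs and posteriors of $S$ carry the same information as $X$. Those of $S'$ carry the same information as $(Y,T)$. The leakages to $S$ and $S'$ therefore sum to at least

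$$H(Y)+H(X\mid Y,T)-H(Y\mid\Pi)-H(X\mid\Pi).\tag{1}$$

We have $H(Y)=m^2\log K$. Each entry of $T$ lies in $[0,2mK^2)$, so

$$H(X\mid Y,T)=H(X)-H(T\mid Y)\ge m^2(\log K-1).$$

It remains to bound the last two terms of (1). By Lemma 6, the inputs under which a given record can occur form a product set $\mathcal X\times\mathcal Y$. Agent $w$ belongs to $S'$ and is always correct. Hence, again by Lemma 6, $T$ depends only on $Y$ within this set. Subtracting the resulting equations gives

$$(X_1-X_1')(Y-Y')=0\qquad\text{for all }X,X'\in\mathcal X,\ \ Y,Y'\in\mathcal Y .$$

Let $E\subseteq\mathbb R^m$ be spanned by the columns of all the differences $Y-Y'$, and let $r=\dim E$. Each column of $Y\in\mathcal Y$ lies in a fixed translate of $E$, so it is determined by $r$ suitably chosen coordinates. Thus $|\mathcal Y|\le K^{rm}$.

Likewise, each row of $X_1$ lies in a fixed translate of $E^\perp$. Within $\mathcal X$, the matrix $X_1$ determines $X_0$, because $X_0+X_1Y$ is constant for a fixed $Y\in\mathcal Y$. Thus $|\mathcal X|\le K^{(m-r)m}$. Averaging over records gives

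$$H(Y\mid\Pi)+H(X\mid\Pi)\le m^2\log K.$$

By (1), one of the two leakages is at least $m^2(\log K-1)/2$. By (d), we may take the largest $K$ with $4M_0m^3K^2\le M$. The bound becomes $(m^2/4)\log M-O(1)$ as $M$ grows, and $m^2/4>q^2/256$. □

We next ask what cryptography can do. Fix $M$ and consider protocols running in time polynomial in a security parameter. Call such a protocol *computationally private* if it is exact except with negligible probability and, for every coalition, the views compared in Definition 5 are computationally indistinguishable.

In *oblivious transfer*, a sender has bits $s_0,s_1$ and a receiver has a bit $c$. The receiver learns $s_c$ and nothing else, and the sender learns nothing. We use the theorem of Goldreich, Micali and Wigderson [9]: given oblivious transfer secure against passive parties, every function on a finite domain can be computed with computational privacy against all passive coalitions.

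**Proposition 12:** Suppose the system is not an MSBN and $M$ is sufficiently large. Computationally private inference is possible if and only if oblivious transfer secure against passive parties exists.

*Proof:* Sufficiency follows from [9]. For necessity, use the four inputs of Theorem 9, say for $\varepsilon=0$. The sender runs the agents of $N_1$, and the receiver runs the rest.

By (c), the receiver learns $\alpha\gamma$. By (a), the sender's view hides $\gamma$. By (b), the receiver's view hides $\alpha$ when $\gamma=0$. Two independent runs, with $(\alpha,\gamma)=(s_0,1-c)$ and $(s_1,c)$, give oblivious transfer. □

## VI. On Private Belief Updating

The usual propagation in an MSBN does not satisfy BC P. An agent with two adjacent agents learns their contributions separately, whereas its posterior may reveal only the product.

We combine variable elimination [20] with the sharing method of Benaloh [5]. The key is to combine *odds* rather than the factors themselves. On a hypertree, each product of odds can be delivered to an agent whose posterior already determines it.

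**Theorem 13:** For every MSBN and every $M$, there is an exact protocol that is perfectly private against all coalitions. Given a suitable public prime, it runs in time polynomial in $\log M$ and the total number $s$ of input entries.

*Proof:* Root the hypertree. Let $k(x)$ be the agent nearest the root whose subdomain contains $x$. Order the variables so that the depth of $k(x)$ is nondecreasing. Let $E_x$ be the set of variables of $V_{k(x)}$ that precede $x$.

Every earlier neighbor $y$ of $x$ belongs to $E_x$. To see this, take $V_i\supseteq\{x,y\}$. Both $k(x)$ and $k(y)$ lie on the path from $i$ to the root, and $k(y)$ is no deeper than $k(x)$. So $k(x)$ lies between $i$ and $k(y)$, and its subdomain contains $y$.

*[Elimination]* Each agent keeps a list of positive factors, initially its likelihood and its tables. Their scopes are faces by Lemma 4. We process the variables from last to first and maintain this invariant: all scopes are faces, and the product of all factors is proportional to the marginal of $Q$ on the unprocessed variables.

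The *participants* for $x$ are the agents with a factor whose scope contains $x$. They are determined by the public structure, and they include $k(x)$. Participant $i$ computes

$$c_i=\prod_f\frac{f}{f|_{x=0}},$$

where the product runs over its factors containing $x$. The other variables in these factors are earlier neighbors of $x$, so $c_i$ is a table on $\{x\}\cup E_x$. The product $o_x=\prod_ic_i$ is delivered to $k(x)$ by the procedure described below.

By the invariant, the marginal of $Q$ on the unprocessed variables equals $o_x$ times its restriction to $x=0$. Summing over the earlier variables outside $E_x$ gives

$$o_x=\frac{Q(x,E_x)}{Q(x=0,E_x)},\qquad g_x:=\sum_xo_x=\frac{Q(E_x)}{Q(x=0,E_x)}.\tag{2}$$

Every participant now sets $x=0$ in its factors, and $k(x)$ adds $g_x$ to its list, with scope $E_x$. This restores the invariant.

*[Distribution]* Let $I_k$ be the interface between agent $k$ and its parent, taken to be empty at the root. The variables of $I_k$ precede those of $V_k\setminus I_k$, and the latter are exactly the variables with $k(x)=k$. By (2), $o_x/g_x=Q(x\mid E_x)$. The chain rule gives

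$$Q(V_k)=Q(I_k)\prod_{x\in V_k\setminus I_k}\frac{o_x}{g_x}.$$

Starting at the root, each agent computes its posterior by this formula. It sends each child the marginal on their interface, with fractions in lowest terms.

*[Private products]* Let $D$ be the number of configurations of $V$, and put $R=DM^s$. Multiply the unnormalized weights defining $Q$ by the product of the denominators of all input entries. Each weight becomes an integer in $[1,M^s]$. By (2), each entry of $o_x$ and $g_x$ is therefore a ratio of integers in $[1,R]$. The same is true of each input entry.

Fix a prime $p$ with $2R^2<p<4R^2$. All these ratios have residues in the group $\mathbb F_p^*$. Such a ratio is determined by its residue, and can be recovered by the extended Euclidean algorithm [16].

The participants handle each entry of $o_x$ as follows.

1. Participant $i$ splits the residue of its entry of $c_i$ into one share per participant. The shares are uniform in $\mathbb F_p^*$, subject to having that residue as their product.
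2. It keeps one share and sends one to each other participant.
3. Each participant $j$ sends $k(x)$ the product $u_j$ of the shares it now has.
4. Agent $k(x)$ recovers the entry of $o_x$ from $\prod_ju_j$.

The protocol is exact. Every table has at most $s$ entries and $\log p=O(s\log M)$, so the running time is polynomial.

*[Privacy]* Fix a coalition $S$. It suffices to show that the distribution of each batch of messages entering $S$, given its earlier view, is determined by that view and the posteriors of $S$. In the distribution phase, each message is a marginal of the recipient's posterior.

Consider one private product, and let $O$ be the set of participants outside $S$. We may assume that $O$ is nonempty. Each member of $O$ keeps a share, so the shares sent from $O$ to $S$ are independent and uniform. If $k(x)\notin S$, nothing else enters $S$.

If $k(x)\in S$, the coalition also receives $(u_j)_{j\in O}$. Fix $i\in O$, and condition on all shares except those that $i$ assigns to members of $O$. The remaining shares are uniform subject to their product, and each enters exactly one $u_j$. Hence $(u_j)_{j\in O}$ is uniform subject to its product.

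That product is the residue of the entry of $o_x$, divided by the values $u_j$ of the participants in $S$. The coalition already knows those values. By (2), $o_x$ is determined by the posterior of $k(x)$. This proves perfect privacy. □

## VII. On Communication Graphs

The *communication graph* of [17] joins two agents whenever they share a variable. BC 3 reduces it to a tree. Under BC P, none of its links can be removed.

**Proposition 14:** Consider an MSBN with local tables and a sufficiently large $M$. Suppose that channels exist only along the links of a graph $H$. Exact inference with perfect privacy against all coalitions is possible if and only if $H$ contains the communication graph.

*Proof:*

*[Sufficiency]* With local tables, each agent's factors stay within its subdomain. All participants for $x$ therefore share $x$. Agents adjacent in the hypertree also share a variable. The protocol of Theorem 13 uses no other links.

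*[Necessity]* Suppose agents $i$ and $j$ share $x$ but have no channel. Let $f$ equal 1 when $x=0$ and $1/2$ otherwise. Give the two agents the likelihoods $f^\alpha$ and $f^\gamma$, with $\alpha,\gamma\in\{0,1\}$, and fix all other data. Then $Q$ depends only on $\alpha+\gamma$, and $Q(x=0)$ increases strictly with this sum.

Apply Lemma 6 to $\{i\}$, $\{j\}$ and the coalition $S$ of all other agents. The record has distribution $a_\alpha(\omega)b_\gamma(\omega)c(\omega)$, and $S$ sees all of it. By privacy, its distribution is the same at $(1,0)$ and $(0,1)$. This also holds when $n=2$, since the record is then empty.

Some record therefore makes $a_0,a_1,b_0,b_1$ and $c$ all positive. It can occur at both $(0,0)$ and $(0,1)$. Given this record, agent $i$ has the same output distribution on these two inputs. Its posteriors differ, which contradicts exactness. □

In particular, with local tables, the hypertree links suffice exactly when no variable is shared by three agents.

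## VIII. On the Entailment of MSBNs

We can now state the main result.

**Theorem 15:** Consider a system as in Definition 1, with positive private inputs as in Section III. Fix nonnegative $\varepsilon,\beta,\delta$ with $\varepsilon<1/4$ and $\beta+\delta<1/2$. The following are equivalent.

1. The system is an MSBN.
2. For every $M$, some exact protocol is perfectly private against all coalitions.
3. For every $M$, some $(\varepsilon,\beta)$-accurate protocol is $\delta$-private against all coalitions.

If every variable has at least four values, they are also equivalent to the following.

4. There are exact protocols with leakage $o(\log M)$ as $M\to\infty$.

*Proof:* Theorem 13 shows that 1 implies 2. Statement 2 implies 3 and 4 by definition. Theorem 9 shows that 3 implies 1. Under the additional hypothesis, Theorem 11 shows that 4 implies 1. □

Ben-Or, Goldwasser and Wigderson [4] proved that, with private pairwise channels, every function on a finite domain can be computed exactly with perfect privacy against all coalitions of fewer than $n/2$ agents. This gives a sharp threshold.

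**Corollary 16:** Suppose the tables are local, or no arc lies in more than $\lceil n/2\rceil$ subdomains. Let $t\le n$ be the largest number such that, for every $M$, some exact protocol is perfectly private against all coalitions of at most $t$ agents. Then $t=n$ if the system is an MSBN, and $t=\lceil n/2\rceil-1$ otherwise.

*Proof:* The first case is Theorem 13. In the second case $t^*=\lceil n/2\rceil$ under either hypothesis, since by Lemma 4 a system with local tables and a hypertree is an MSBN. Theorem 9 gives the upper bound on $t$, and [4] gives the lower bound. □

## IX. Conclusion

For positive private inputs, the hypertree and d-sepset constraints are exactly the conditions under which exact inference can be unconditionally private against all coalitions. Compared with [17, Theorem 22], the derivation places no restriction on the content of messages or on the organization of agents. It also tolerates approximation and has a converse.

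Hypertrees have other characterizations. They are the structures on which local consistency implies global consistency, for distributions [15], relations [3] and multisets [1]. Atserias and Kolaitis [1] use modular counting constructions on the first two obstructions of Lemma 7, and our use of parities follows that idea. These results concern the existence of a joint object, and do not restrict what an arbitrary protocol can compute. Langberg et al. [13] bound the rounds needed by general protocols for marginalization. Paskin and Guestrin [14] obtain exact inference by letting agents carry additional variables. Neither work requires privacy.

Kearns, Tan and Wortman [10] give private versions of belief propagation based on cryptographic assumptions. Theorem 13 needs no such assumption, and Proposition 12 identifies the assumption needed outside MSBNs in our model. Xiang and Srinivasan [19] protect structural information while a hypertree is constructed, which complements our protection of numerical inputs.

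Corollary 16 parallels the zero-one law of Chor and Kushilevitz [7] for Boolean functions. It does not follow from that law, which fails for general functions [6]. Here the outputs are distributions and differ between agents. The connection between an embedded AND and oblivious transfer is also known [11]. Our contribution is to find this structure in every system that is not an MSBN, and to give a private protocol for every system that is.

Two of our assumptions cannot simply be dropped. If zeros are allowed, take two agents sharing a uniform binary variable, each of whom either observes the value 0 or observes nothing. Their posterior reveals the AND of the two events "observed nothing", and the argument of Theorem 9 excludes privacy even in this MSBN. If instead the prior is public, two agents can always infer privately, with or without a d-sepset. Each multiplies the prior by its likelihood and sends the normalized marginal on the other's subdomain. The recipient's input and posterior determine that message.

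We have not treated agents who deviate from the protocol, or likelihoods confined to a prescribed sparse form.
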